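# SHARP THRESHOLDS FOR LOBATTO COLLOCATION OF SAMPLE AVERAGE APPROXIMATIONS: THE UNCERTAIN HARMONIC OSCILLATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phelps, Royset, and Gong showed that sample average approximation of an uncertain optimal control problem remains consistent under Euler discretization, however slowly the number of time nodes grows with the sample size $M$. They left open the corresponding question for the Legendre–Gauss–Lobatto method used in their computations. We answer it for their first example, a harmonic oscillator with frequency uniformly distributed on $[0,2\pi]$, and find three sharp thresholds. With exact collocation at $N+1$ nodes, the approximation converges if $(N-M)/\sqrt M$ has lower limit above an explicit constant $c_*\approx2.318$. If the upper limit is below $c_*$, the problem with bounded controls is eventually infeasible. Without control constraints, the discrete adjoint variables have a second threshold at $N=2M$. Between the two thresholds they grow factorially although the controls converge. Finally, a feasibility tolerance $\delta\to0$ restores convergence for every $N\to\infty$ if $\liminf N\delta^{1/N}>e\pi/8$, and this constant cannot be lowered. All statements are asymptotic and hold almost surely.

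**Key words.** optimal control, parameter uncertainty, sample average approximation, pseudospectral methods

**AMS subject classifications.** Primary, 49M25; Secondary, 65L60, 30E10

## 1. Introduction

In this paper we determine how many time nodes a pseudospectral method needs when it is combined with sample average approximation. We do so for the first example of Phelps, Royset, and Gong [14, section 7.1]. With $\mathbb R^2$ identified with $\mathbb C$, the problem is to find a control $u:[0,1]\to\mathbb C$ that minimizes

$$J(u)=\beta\,\mathbb E^P|z^u(1,\omega)|^2+\gamma\int_0^1|u(t)|^2dt,\tag{1.1}$$

where $z^u$ solves the uncertain system

$$\dot z(t,\omega)=i\omega z(t,\omega)+u(t),\qquad z(0,\omega)=1,\tag{1.2}$$

and $\omega$ is uniformly distributed on $[a,b]\subset[0,\infty)$.

The framework of [14] replaces the expectation by an average over $M$ independent draws and then discretizes time. For Euler's method with $N$ steps, [14, Theorem 6.2] requires only that $N\to\infty$ as $M\to\infty$. The computations in [14] use the Legendre–Gauss–Lobatto (LGL) method instead, chosen for the convergence of its adjoint variables. The consistency of that combination is left open there.

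The sampling error has since been studied in detail for control-affine systems. Melnikov and Milz [13] obtain Monte Carlo rates, and Javeed and Milz [12] and Aronna, Machado, and Sierra [2] obtain limit theorems. These results concern the sampled problem in continuous time.

The LGL method is due to Elnagar, Kazemi, and Razzaghi [4], and its adjoint estimate to Fahroo and Ross [5]. It imposes $N+1$ collocation conditions on a state whose derivative has only $N$ coefficients. Two consequences are known for deterministic problems. First, the discrete problem can be infeasible, which led Gong, Kang, and Ross [8] to impose the dynamics only up to a tolerance. Consistency results with algebraically decaying tolerances appear in [8, 9] and, for ensembles, in the work of Ruths and Li [16]. Second, Garg et al. [6] traced oscillations of the adjoint estimate to the singularity of the differentiation matrix. Gauss collocation [10] and modified Lobatto schemes [1, 17] avoid the surplus condition.

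In a sampled problem, every scenario contributes its own surplus condition, and a single control must satisfy all of them. To our knowledge, the resulting dependence of $N$ on $M$ has not been determined in any example. We obtain three results for (1.1)–(1.2), each holding almost surely as $M\to\infty$.

* *Controls* (Theorem 3.5). For exact collocation, the threshold for convergence is $N=M+c_*\sqrt M$, where $c_*=(\mathbb E^P\omega/\alpha_*)^{1/2}$ and $\alpha_*\approx0.5846$ is given by an explicit equation. With a smaller coefficient of $\sqrt M$, every control satisfying the collocation equations has norm at least $cM^{1/4}$.
* *Adjoint variables* (Theorem 4.3). Suppose that collocation is exact, the control is unconstrained, $N$ is above the first threshold, and $N/M\to\lambda$. The discrete adjoints converge if $\lambda>2$. If $\lambda<2$, the largest has norm $N^{(2/\lambda-1+o(1))N}$.
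* *Tolerance* (Theorem 5.2). A tolerance $\delta\to0$ with $\liminf N\delta^{1/N}>e(b-a)/16$ gives convergence for every $N\to\infty$. If the upper limit is below this constant and $N^2\log M=o(M)$, the problem is eventually infeasible.

Thus [14, Theorem 6.2] does not extend to exact LGL collocation, even for a linear system with a strongly convex cost. The critical tolerance is factorially small, so our results do not contradict the computations in [14]. We claim the thresholds only for the oscillator.

Section 2 formulates the discrete problems and reduces collocation to divisibility of polynomials. Sections 3, 4, and 5 prove the three results. Section 6 specializes them to the data of [14].

## 2. Formulation of the discretized problem

We use the following assumptions throughout.

ASSUMPTION 1. *The frequencies $\omega_1,\omega_2,\dots$ are independent and uniform on $[a,b]$, where $0\le a<b$. The weights $\beta,\gamma$ are positive. The set $U\subset\mathbb C$ is compact and convex, and has $0$ in its interior.*

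ASSUMPTION 2. *The degree $N=N(M)$ and the tolerance $\delta=\delta(M)\ge0$ are deterministic, with $N\to\infty$ and $\delta\to0$ as $M\to\infty$.*

**Problem $S_O$:** Minimize (1.1) over $L^2[0,1]$.

**Problem $S_C$:** Minimize (1.1) subject to $u(t)\in U$ almost everywhere.

Each problem has a unique solution, denoted by $u^*$.

Let $\mathcal P_N$ be the space of complex polynomials of degree at most $N$. Let $t_k$ and $w_k$, $0\le k\le N$, be the LGL nodes and weights on $[0,1]$. We write $\langle v,p\rangle=\int_0^1v\bar p$ and $\langle v,p\rangle_N=\sum_kw_kv(t_k)\overline{p(t_k)}$, with norms $\|\cdot\|$ and $\|\cdot\|_N$. Let $L_m$ be the orthonormal Legendre polynomials on $[0,1]$. The quadrature has positive weights, is exact on $\mathcal P_{2N-1}$, and satisfies

$$\|v\|_N^2=\|v\|^2+(1+1/N)|\langle v,L_N\rangle|^2,\qquad v\in\mathcal P_N.\tag{2.1}$$

We also use the classical formula

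$$L_m^{(l)}(0)=(-1)^{m-l}\sqrt{2m+1}\,\frac{(m+l)!}{l!\,(m-l)!},\qquad 0\le l\le m.\tag{2.2}$$

**Problem $S_O^{MN}$:** Find $u,z_1,\dots,z_M\in\mathcal P_N$ to minimize

$$J^{MN}=\frac\beta M\sum_{j=1}^M|z_j(1)|^2+\gamma\|u\|_N^2$$

subject to

$$z_j(0)=1,\qquad|\dot z_j(t_k)-i\omega_jz_j(t_k)-u(t_k)|\le\delta\quad\text{for all }j,k.\tag{2.3}$$

**Problem $S_C^{MN}$:** Solve the same problem with the additional constraints $u(t_k)\in U$.

We call $u\in\mathcal P_N$ *$\delta$-collocating* if (2.3) holds for some $z_1,\dots,z_M\in\mathcal P_N$. When $\delta=0$ we say *collocating*.

DEFINITION 2.1. *The approximation is convergent if $S_O^{MN}$ and $S_C^{MN}$ are feasible for all large $M$, their optimal values converge to those of $S_O$ and $S_C$, and their optimal controls converge in $L^2$ to the respective $u^*$.*

For an entire function $u$ of exponential type, define

$$\tilde u(\xi)=\sum_{l\ge0}u^{(l)}(0)(i\xi)^{-l-1}.$$

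This is the Laplace transform of $u$ at $i\xi$, so it turns convolutions on $[0,\infty)$ into products. Set

$$Q(\xi)=\prod_{j=1}^M(1-\omega_j/\xi),\qquad d=N+1-M.$$

LEMMA 2.2. *Let $\omega_1,\dots,\omega_M$ be distinct and nonzero. Then $u\in\mathcal P_N$ is collocating if and only if $1+\tilde u(\omega_j)=0$ for all $j$. Equivalently, $d\ge0$ and*

$$1+\tilde u=Qr,\tag{2.4}$$

*where $r$ is a polynomial in $1/\xi$ of degree at most $d$ with $r(\infty)=1$.*

*Proof.* The defect $\dot z_j-i\omega_jz_j-u$ belongs to $\mathcal P_N$, so it vanishes at all nodes only if it is zero. The only polynomial solution of $\dot z-i\omega z=u$ is $z=-\sum_lu^{(l)}(i\omega)^{-l-1}$, and it has $z(0)=-\tilde u(\omega)$. Finally, $1+\tilde u$ has degree at most $N+1$ in $1/\xi$. ∎

LEMMA 2.3. *Almost surely, the following hold for some constant $C$ and all large $M$:*

(i) *the frequencies are distinct and positive, and their empirical measures converge weakly to $P$;*

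(ii) *every point of $[a,b]$ is within $C(\log M)/M$ of one of $\omega_1,\dots,\omega_M$;*

(iii) $\prod_{l\le M,\,l\ne j}|\omega_j-\omega_l|\ge C^{-M}$ *for every $j\le M$.*

*Proof.* Part (i) is standard. For (ii), divide $[a,b]$ into equal intervals, each of probability between $3(\log M)/M$ and $4(\log M)/M$. The probability that one of them is empty is at most $M^{-2}$. For (iii), let $C_0=\sup_x\mathbb E^P|x-\omega|^{-1/2}<\infty$. By Markov's inequality, (iii) fails with probability at most $MC^{-M/2}C_0^{M-1}$, which is summable for large $C$. The Borel–Cantelli lemma completes the proof. ∎

From now on we fix a sample sequence with these properties.

LEMMA 2.4. *Suppose that for every polynomial $g$ there are $\delta$-collocating controls $g_M$, for large $M$, that converge to $g$ uniformly on $[0,1]$. Then the approximation is convergent.*

*Proof.* By (2.1), the defects in (2.3) have $L^2$ norm at most $\delta$. Hence $|z_j(1)-z^u(1,\omega_j)|\le\delta$. For $u$ in a bounded subset of $L^2$, the functions $\omega\mapsto|z^u(1,\omega)|^2$ are uniformly bounded and uniformly Lipschitz. The terminal terms of $J^{MN}$ and $J$ therefore differ by $o(1)$, uniformly on such subsets.

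We treat $S_C$. For $S_O$, omit the references to $U$. Polynomials $g$ with $g([0,1])\subset\operatorname{int}U$ are dense among the admissible controls. For such $g$, the control $g_M$ is eventually feasible and its discrete cost tends to $J(g)$. The optimal values thus have upper limit at most $J(u^*)$, and the optimal controls $u_M$ are bounded in $L^2$.

Let $u$ be a weak accumulation point of $u_M$. Let $\phi$ be a polynomial that is nonnegative on $[0,1]$ and has integral one. For large $M$, exactness of the quadrature gives $\int\phi u_M\in U$. Hence $\int\phi u\in U$ for all such $\phi$, and $u$ is admissible.

The terminal term of $J$ is weakly continuous on bounded sets, and $\|u_M\|\le\|u_M\|_N$. It follows that $u=u^*$, that the optimal values converge, and that $\|u_M\|\to\|u^*\|$. The convergence is therefore strong. ∎

## 3. Convergence of the approximation with exact collocation

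In this section $\delta=0$. The main question is whether there is a collocating control close to zero. On the scale $\xi\approx\sqrt M$, the product $Q$ behaves like $\exp(-\sum_j\omega_j/\xi)$. We construct a harmonic function with the corresponding singularity, and the sign of its value at a saddle point decides the question. The use of such a function follows the approach of [3, 7] to other asymptotic problems.

### 3.1. Preliminary results on the phase function

For $0<\vartheta<\pi/6$, put

$$\sigma=\sin\vartheta,\qquad\kappa=\cos\vartheta,\qquad\nu=\sqrt{\cos2\vartheta},\qquad y=\sin2\vartheta,$$

$$\alpha(\vartheta)=2\sigma\kappa^3,\qquad h(\vartheta)=2\kappa\nu-\log\frac{\kappa+\nu}{\sigma}.$$

Both $\alpha'=2\kappa^2(1-4\sigma^2)$ and $h'=\nu(1-4\sigma^2)/\sigma$ are positive. Moreover, $h(0+)=-\infty$ and $h(\pi/6)=\sqrt{3/2}-\log(\sqrt3+\sqrt2)>0$. Hence $h$ has a unique zero $\vartheta_*$, and we define

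$$\alpha_*=\alpha(\vartheta_*),\qquad c_*=\Big(\frac{a+b}{2\alpha_*}\Big)^{1/2}.\tag{3.1}$$

Numerically, $\vartheta_*\approx0.3682$ and $\alpha_*\approx0.5846$.

Fix $\vartheta$, and let $e_\pm=-y\pm2\kappa$, so that $e_-<0<y<e_+$. Let $E=(-\infty,e_-]\cup[e_+,\infty)$ and $D=\mathbb C\setminus E$. Let $\Pi$ be the open lower half-plane. On $D$ define

$$R(\zeta)=\sqrt{4\kappa^2-(\zeta+y)^2},\quad\operatorname{Re}R>0,\qquad B(\zeta)=\frac{\zeta}{2\kappa^3+\kappa R(\zeta)-\sigma\zeta}.$$

The substitution $\zeta+y=2\kappa\sin\varphi$, $|\operatorname{Re}\varphi|<\pi/2$, gives

$$R=2\kappa\cos\varphi,\qquad B=\frac{\tan(\varphi/2)-\tan(\vartheta/2)}{1-\tan(\varphi/2)\tan(\vartheta/2)}.$$

Thus $B$ maps $D$ conformally onto the unit disc, maps $\Pi$ onto the lower half-disc, and satisfies $B'/B=2\kappa^2/(\zeta R)$. Define

$$\mathcal W(\zeta)=\frac{(\zeta+y)R(\zeta)}{2\zeta}+\log B(\zeta),\qquad\text{so that}\qquad\mathcal W'(\zeta)=\frac{(\zeta-y)R(\zeta)}{2\zeta^2}.\tag{3.2}$$

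The real part $W=\operatorname{Re}\mathcal W$ is single-valued and invariant under conjugation. Set

$$H(\zeta)=W(\zeta)-\tfrac12\operatorname{Im}\zeta,\qquad V(\zeta)=W(\zeta)-\operatorname{Re}(\alpha/\zeta)-\log|\zeta|.$$

On $\Pi$ we use the principal logarithm and put $S=\mathcal W+i\zeta/2$, so that $H=\operatorname{Re}S$.

LEMMA 3.1.

(i) *$W$ extends continuously by zero to $E$, and $H(\zeta)=\max\{0,-\operatorname{Im}\zeta\}+O(1)$ at infinity.*

(ii) *$W\le0$ on $(-\infty,0)\cup[y,\infty)$, and $W$ decreases on $(0,y]$.*

(iii) *$V$ is harmonic on $D$. It is subharmonic and Lipschitz on $\mathbb C$.*

*Proof.* On $E$, the boundary values of $R$ are imaginary and $|B|=1$. At infinity in $\Pi$, we have $R=i\zeta+O(1)$ and $\log B=O(1)$, so

$$S(\zeta)=i\zeta+O(1).\tag{3.3}$$

This and symmetry give (i). Part (ii) follows from the sign of $\mathcal W'$ in (3.2).

Near zero, $\mathcal W'=-\alpha\zeta^{-2}+\zeta^{-1}+O(1)$, so the singularity of $V$ is removable. The gradient of $V$ is bounded on $D$ by (3.2). At $x\in E$, the derivative of $W$ in either normal direction pointing away from $E$ equals $|x-y||R(x)|/(2x^2)\ge0$. Hence $\Delta V\ge0$ in the sense of distributions. ∎

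LEMMA 3.2. *The function $S$ has exactly one critical point in $\Pi$, namely $\zeta_0=\alpha/(1+i\sigma\nu)$. It is nondegenerate, and $H(\zeta_0)=h$. There is a piecewise smooth path $\Sigma$ from a point $x_-\in(e_-,0)$ to a point $x_+\in(0,y)$ such that*

(i) *$\Sigma$ lies in $\Pi$ apart from its endpoints;*

(ii) *$\Sigma$ passes once through $\zeta_0$, along the curve of steepest descent;*

(iii) *$H<h$ on $\Sigma\setminus\{\zeta_0\}$.*

*Proof.* The equation $S'=0$ reads $(\zeta-y)R=-i\zeta^2$. Expansion gives

$$(\zeta-y)^2R^2+\zeta^4=4\big[(\zeta-\alpha)^2+\sigma^2\nu^2\zeta^2\big].$$

The only root of the right side in $\Pi$ is the simple root $\zeta_0$. The number $-i\zeta_0^2/(\zeta_0-y)=\zeta_0(\nu/\sigma+i)$ has positive real part, so it equals $R(\zeta_0)$. Thus $\zeta_0$ is a simple zero of $S'$. Substitution gives $B(\zeta_0)=\sigma e^{-i\vartheta}/(\kappa+\nu)$ and

$$S(\zeta_0)=h+i(y-\vartheta).$$

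Two descent curves $c_1,c_2$ leave $\zeta_0$ in opposite directions. Parametrize them by $S(c_k(s))=S(\zeta_0)-s^2$, $s\ge0$, and continue them maximally in $\Pi$. Since $S$ is locally invertible away from $\zeta_0$, each curve eventually leaves every compact subset of $\Pi$. For the same reason, $c_1(s)\ne c_2(s)$ for $s>0$. By (3.3), both curves are bounded, so their cluster sets are connected subsets of $\mathbb R$.

The boundary value of $\operatorname{Im}S$ is $x/2-\pi$ on $(e_-,0)$ and $x/2$ on $(0,e_+)$. By (3.2), it increases on both rays of $E$. It therefore takes the value $y-\vartheta$ at exactly one nonzero real point,

$$x_+=2(y-\vartheta)\in(0,y).$$

Each curve consequently tends to $x_+$ or to $0$. They cannot both tend to $x_+$, because $S$ extends holomorphically there with $\operatorname{Im}S'(x_+)=1/2$ and is locally injective.

In the variable $Z=1/\zeta$, we have $S=\alpha Z-\log Z+O(1)$ and $dS/dZ\to\alpha$ as $Z\to\infty$. Along a curve tending to $\zeta=0$, it follows that $s\to\infty$, $\operatorname{Re}Z\to-\infty$, and $\operatorname{Im}Z$ stays bounded. For large $C$, the function $S$ is injective on the convex set $\{\operatorname{Re}Z<-C,\ \operatorname{Im}Z>0\}$, because its derivative has positive real part there. So the curves cannot both tend to $0$.

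Thus one curve ends at $x_+$ and the other at $0$. Stop the latter when $\operatorname{Re}Z$ is sufficiently negative, and join it to the real axis by a vertical segment in the $Z$-plane. On this segment $H<h$. This gives $\Sigma$. ∎

### 3.2. Bounds on collocating controls

The next two propositions are deterministic. Let $\omega_1,\dots,\omega_M$ be any distinct numbers in $(0,b]$. Fix $\vartheta\in(0,\pi/6)$ and define the real number

$$n=\Big(\frac1\alpha\sum_{j=1}^M\omega_j\Big)^{1/2}.$$

Constants depend only on $\vartheta$ and $b$. Choose $\rho>0$ smaller than the distance from $0$ to $\Sigma\cup E$. Since $\sum_j\omega_j^2\le b\alpha n^2$, for large $n$ we have

$$Q(n\zeta)=\exp\big(-n\alpha/\zeta+O(1)\big)\quad\text{uniformly for }|\zeta|\ge\rho.\tag{3.4}$$

PROPOSITION 3.3. *Suppose that $h(\vartheta)<0$, that $n$ is sufficiently large, and that $d\ge n$. Then there is a collocating control with $\max_{[0,1]}|u|\le Cne^{nh}$.*

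*Proof.* The functionals $v\mapsto\tilde v(\omega_j)$ are linearly independent on $\mathcal P_N$, because $M\le N+1$. By Lemma 2.2 and duality, it suffices to prove $|\sum_jc_j|\le Cne^{nh}$ whenever the functional $v\mapsto\sum_jc_j\tilde v(\omega_j)$ has norm at most one for the maximum norm on $\mathcal P_N$.

Represent this functional by a complex measure $\mu$ on $[0,1]$ of total variation at most one. Put

$$Y(\xi)=\sum_j\frac{c_j}{i(\xi-\omega_j)},\qquad F(\xi)=Y(\xi)+\int_0^1e^{i\xi t}d\mu(t),\qquad m=\sup_{\zeta\in E}|Y(n\zeta)|<\infty.$$

Testing the functional with $t^l/l!$ for $0\le l\le N$ shows that $F(\xi)=O(\xi^{N+1})$ at zero. Hence $FQ$ is entire and has a zero of order at least $d\ge n$ at the origin. By Lemma 3.1, the function

$$\log\big|(FQ)(n\zeta)e^{-in\zeta/2}\big|-n\log|\zeta|-nV(\zeta)=\log\big|(FQ)(n\zeta)e^{n\alpha/\zeta}\big|-nH(\zeta)$$

is subharmonic and bounded above on $D$. By (3.4), its boundary values on $E$ are at most $\log(1+m)+C$. The maximum principle for subharmonic functions that are bounded above allows the single exceptional boundary point $\infty$ [15, Theorem 3.6.9]. Using (3.4) again, we obtain

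$$|F(n\zeta)|\le C(1+m)e^{nH(\zeta)},\qquad|\zeta|\ge\rho.$$

Let $\mathcal C$ be the loop that follows $\Sigma$ and returns along its mirror image. On $\mathcal C$ we have $H\le h$. The loop winds once around each $\omega_j/n$, does not wind around any point of $E$, and has positive distance from $E$. The residue theorem gives

$$Y(n\zeta)=\frac1{2\pi i}\oint_{\mathcal C}\frac{F(n\eta)}{\zeta-\eta}\,d\eta\quad(\zeta\in E),\qquad\sum_jc_j=\frac n{2\pi}\oint_{\mathcal C}F(n\eta)\,d\eta.$$

The first identity yields $m\le C(1+m)e^{nh}$. Since $h<0$, this forces $m\le1$ for large $n$. The second identity then gives the required bound. ∎

For the converse we use Hörmander's theorem [11, Theorem 4.4.2] in the following form. If $\phi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\phi}<\infty$, then $\bar\partial\psi=f$ has a solution with

$$\int|\psi|^2e^{-\phi}(1+|\zeta|^2)^{-2}\le\int|f|^2e^{-\phi}.$$

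Its use to construct an entire function with prescribed growth and one prescribed value is standard.

PROPOSITION 3.4. *Suppose that $h(\vartheta)>0$, that $n$ is sufficiently large, and that $d\le n-6$. Then every collocating control satisfies $\|u\|\ge c\sqrt n$, where $c>0$.*

*Proof.* We construct a function that is orthogonal to all collocating controls in the sense of (3.7) below, and then evaluate that identity at the saddle point.

On $\Pi$ let $v=\mathcal W-\alpha/\zeta-\log\zeta$, so that $\operatorname{Re}v=V$. Fix $\chi\in C_c^\infty(\Pi)$ equal to one near $\zeta_0$. Apply Hörmander's theorem with $\phi=2nV$ and $f=e^{nv}\bar\partial\chi/(\zeta-\zeta_0)$. Then $G=\chi e^{nv}-(\zeta-\zeta_0)\psi$ is entire, and

$$G(\zeta_0)=e^{nv(\zeta_0)},\qquad\int|G|^2e^{-2nV}(1+|\zeta|^2)^{-3}\le C.$$

Since $V$ is Lipschitz, the mean value inequality on discs of radius $1/n$ gives $|G|\le Cn(1+|\zeta|)^3e^{nV}$ on $\mathbb C$. Applied to the holomorphic function $Ge^{-nv}$ on discs of fixed radius, it gives $|Ge^{-nv}|\le C$ on a fixed closed disc $\Delta\subset\Pi$ centered at $\zeta_0$. We take $\Delta\subset\{|\zeta|\ge\rho\}$.

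Define

$$F(\zeta)=\zeta^{\lfloor n\rfloor-5}G(\zeta)e^{in\zeta/2}/Q(n\zeta).$$

By (3.4) and the bounds on $G$,

$$|F(\zeta)|\le Cn|\zeta|^{-2}e^{nH(\zeta)}\quad\text{for }|\zeta|\ge\rho,\tag{3.5}$$

$$|Fe^{-nS}|\le C\ \text{ on }\Delta,\qquad|F(\zeta_0)e^{-nS(\zeta_0)}|\ge1/C.\tag{3.6}$$

Let $\Gamma$ be the contour consisting of $(-\infty,x_-]$, $\Sigma$, and $[x_+,\infty)$. Let $u$ be collocating. By (2.4) and the inequality $d\le\lfloor n\rfloor-5$, the function $F(\zeta)(1+\tilde u(n\zeta))$ is entire. For fixed $n$, it is $O(|\zeta|^{-2})$ in the closed upper half-plane, by (3.5) and Lemma 3.1(i). Its integral over $\Gamma$ is therefore zero.

Splitting the Laplace integral at $t=1$ gives

$$\tilde u(\xi)=\hat u(\xi)+e^{-i\xi}\tilde u_1(\xi),\qquad\hat u(\xi)=\int_0^1e^{-i\xi t}u(t)\,dt,\qquad u_1=u(1+\cdot).$$

The function $F(\zeta)e^{-in\zeta}\tilde u_1(n\zeta)$ is $O(|\zeta|^{-2})$ at infinity in the closed lower half-plane. Its poles lie in $[0,b/n]$, above $\Gamma$. Its integral over $\Gamma$ is therefore also zero. Subtracting, we obtain

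$$\int_\Gamma F(\zeta)\big(1+\hat u(n\zeta)\big)\,d\zeta=0.\tag{3.7}$$

Now suppose that $\|u\|<c\sqrt n$. On $\Pi$ we have $|\hat u(n\zeta)|\le\|u\|(2n|\operatorname{Im}\zeta|)^{-1/2}$. For a sufficiently small fixed $c$, this is at most $1/2$ on $\Delta$. By (3.6), the integrand in (3.7) equals $A_ne^{nS}$ on $\Delta$, where the $A_n$ are holomorphic and uniformly bounded, and $|A_n(\zeta_0)|$ is bounded away from zero.

Parametrize a short fixed piece of $\Sigma$ through $\zeta_0$ by $S(\zeta(s))=S(\zeta_0)-s^2$, $|s|\le s_0$, with $\zeta'(0)\ne0$. This piece contributes

$$e^{nS(\zeta_0)}\Big(\sqrt{\pi/n}\,A_n(\zeta_0)\zeta'(0)+O(1/n)\Big),$$

whose modulus is at least a constant times $n^{-1/2}e^{nh}$.

On the two half-lines in $\Gamma$, Lemma 3.1(ii) gives $H\le\max\{0,H(x_+)\}<h$. Here we use $h>0$. By Lemma 3.2, there is then $\varepsilon>0$ with $H\le h-\varepsilon$ on all of $\Gamma$ outside the short piece. Also $|\hat u(n\zeta)|\le\|u\|$ on $\Gamma$. By (3.5), the rest of the integral is $O(n^{3/2}e^{n(h-\varepsilon)})$. This contradicts (3.7) for large $n$. ∎

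### 3.3. The threshold for convergence

THEOREM 3.5. *Suppose that Assumptions 1–2 hold with $\delta=0$, and let $c_*$ be given by (3.1). Then the following hold almost surely.*

(i) *If $\liminf(N-M)/\sqrt M>c_*$, the approximation is convergent.*

(ii) *If $\limsup(N-M)/\sqrt M<c_*$, there is $c>0$ such that, for all large $M$, every collocating control satisfies $\|u\|\ge cM^{1/4}$. In particular, $S_C^{MN}$ is eventually infeasible, and the optimal value of $S_O^{MN}$ tends to $+\infty$.*

Here an infeasible problem has value $+\infty$.

*Proof.* For fixed $\vartheta$, the ratio $n/\sqrt M$ tends to $((a+b)/(2\alpha(\vartheta)))^{1/2}$.

Proof of (i): Let $g$ be a polynomial of degree $l$. Choose $\vartheta<\vartheta_*$ so close to $\vartheta_*$ that $d-l-1\ge n$ for large $M$. Proposition 3.3, applied with degree $N-l-1$, gives collocating controls $u_0\in\mathcal P_{N-l-1}$ that tend uniformly to zero. Put

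$$g_M=g+u_0+g*u_0\in\mathcal P_N.\tag{3.8}$$

Then $1+\tilde g_M=(1+\tilde g)(1+\tilde u_0)$, so $g_M$ is collocating. It converges uniformly to $g$, and Lemma 2.4 applies.

Proof of (ii): Choose $\vartheta>\vartheta_*$ so close to $\vartheta_*$ that $d\le n-6$ for large $M$, and apply Proposition 3.4. The last assertions follow from $\|u\|\le\|u\|_N\le\max_k|u(t_k)|$. ∎

## 4. Convergence of the adjoint variables

We now consider $S_O^{MN}$ with $\delta=0$, under the hypothesis of Theorem 3.5(i). Let $(u,z_1,\dots,z_M)$ be its solution. The LGL adjoint estimates [5] are the Lagrange multipliers divided by the quadrature weights. In our setting they are the polynomials $p_j\in\mathcal P_N$ for which

$$J^{MN}+\frac1M\sum_j\operatorname{Re}\langle i\omega_jz_j+u-\dot z_j,\,p_j\rangle_N$$

is stationary under variations that preserve $z_j(0)=1$. That is,

$$2\gamma u+\frac1M\sum_jp_j=0,\qquad\langle\dot x-i\omega_jx,p_j\rangle_N=2\beta x(1)\overline{z_j(1)}\tag{4.1}$$

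for all $x\in\mathcal P_N$ with $x(0)=0$. Multipliers exist because the constraints are affine. The adjoint variable of $S_O$ is

$$p^*(t,\omega)=2\beta z^{u^*}(1,\omega)e^{i\omega(t-1)}.$$

In this section $X\preceq Y$ means $X\le C^NY$ for large $M$, with $C$ independent of $M$ and of all indices. We write $[f]_k$ for the coefficient of $\xi^{-k}$ in the expansion of $f$ at infinity. For $0\le k,m\le N$,

$$\frac1{k!}\preceq N^{-k},\qquad|[1/Q]_k|\preceq1,\qquad|L_m^{(k)}(0)|\preceq N^k,\qquad|\langle g,L_m\rangle|\le\frac{\|g^{(m)}\|_\infty}{m!}.\tag{4.2}$$

The third bound follows from (2.2), and the fourth from Taylor's theorem. All coefficients of $Q$ are also $\preceq1$.

Define

$$p_j^0(t)=2\beta z_j(1)e^{i\omega_j(t-1)},\qquad u^0=-\frac1{2\gamma M}\sum_jp_j^0,\qquad e_j(v)=\langle v,p_j\rangle_N-\langle v,p_j^0\rangle.$$

The numbers $z_j(1)$ are uniformly bounded by Theorem 3.5(i). We regard $e_j$ as a functional on $(\mathcal P_N,\|\cdot\|)$ and put $\mathcal E=\max_j\|e_j\|$. By (4.1),

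$$\frac1M\sum_je_j(v)=2\gamma\big(\langle v,u^0\rangle-\langle v,u\rangle_N\big).\tag{4.3}$$

Integration by parts and (4.1) show that $e_j$ vanishes on $\{\dot x-i\omega_jx:x\in\mathcal P_N,\ x(0)=0\}$. By the proof of Lemma 2.2, this space is the kernel of $v\mapsto\tilde v(\omega_j)$. Hence

$$e_j(v)=c_j\,\omega_j^{N+1}\tilde v(\omega_j)$$

for some scalar $c_j$. Testing with $t^N/N!$ gives $N!\,|c_j|\le\|e_j\|$, and (4.2) gives $|e_j(L_m)|\preceq N^m|c_j|$. Therefore

$$\|e_j\|\preceq N^N|c_j|,\qquad|e_j(L_m)|\preceq N^{m-N}\mathcal E.\tag{4.4}$$

LEMMA 4.1. *Under the hypotheses of this section, $\mathcal E\preceq N^{N-2d}$.*

*Proof.* Let $J^M$ be (1.1) with the expectation replaced by the sample average, and let $u^M$ minimize $J^M$ over $L^2$. Then $\gamma\|u^M\|^2\le\beta$. By its optimality condition, $u^M$ is an average of the functions $e^{i\omega_jt}$ with uniformly bounded coefficients.

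Let $r^f$ be the expansion of $(1+\tilde u^M)/Q$ truncated after the term $\xi^{-d}$. Define a collocating control $u^f$ by $1+\tilde u^f=Qr^f$. Its derivatives at zero are $\preceq1$, and those of order less than $d$ agree with the derivatives of $u^M$. Thus

$$\|u^f-u^M\|\preceq N^{-d},\qquad|\langle u^f,L_N\rangle|\preceq N^{-N}.$$

By (2.1) and the optimality of $u$, we have $J^M(u)\le J^M(u^f)+2\gamma|\langle u^f,L_N\rangle|^2$. Moreover, for every $v\in L^2$,

$$\gamma\|v-u^M\|^2\le J^M(v)-J^M(u^M)\le(\beta+\gamma)\|v-u^M\|^2.$$

It follows that $\|u-u^M\|\preceq N^{-d}$, and hence $|\langle u,L_N\rangle|\preceq N^{-d}$. The optimality condition for $u^M$ also gives $\|u^0-u^M\|\le(\beta/\gamma)\|u-u^M\|$. The functional in (4.3) therefore has norm $\preceq N^{-d}$.

Apply this functional to the polynomial $v_j\in\mathcal P_N$ defined by

$$\tilde v_j(\xi)=\xi^{-N-1}\prod_{l\ne j}(\xi-\omega_l).$$

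The derivatives of $v_j$ at zero are $\preceq1$, and those of order less than $d$ vanish. Thus $\|v_j\|\preceq N^{-d}$. Since $e_l(v_j)=0$ for $l\ne j$, we obtain

$$|c_j|\prod_{l\ne j}|\omega_j-\omega_l|\preceq N^{-2d}.$$

Lemma 2.3(iii) and (4.4) complete the proof. ∎

LEMMA 4.2. *Suppose in addition that $d/N\to\tau<1/2$. Then*

$$\liminf\frac{\log\mathcal E}{N\log N}\ge1-2\tau.$$

*Proof.* Suppose not. Then there is $\varepsilon>0$ with $2\tau+6\varepsilon<1$ such that $\mathcal E\le N^{(1-2\tau-6\varepsilon)N}$ along a subsequence. We show that this forces a block of coefficients of $(1+\tilde u^0)/Q$ to be factorially small, and then that this is impossible.

Write $1+\tilde u=Qr$, and put $X=\max_k|[r]_k|\ge1$. Let $g\in\mathcal P_N$ be $u$ minus the Taylor polynomial of $u^0$ of degree $N$. That Taylor polynomial differs from $u^0$ by $\preceq N^{-N}$ on $[0,1]$. Let $m_0=\lfloor(\tau+3\varepsilon)N\rfloor<N$. From (4.3), (4.4), and (4.2),

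$$|\langle g,L_m\rangle|\preceq(1+\mathcal E)N^{m_0-N}\quad(m\le m_0),\qquad|\langle g,L_m\rangle|\preceq XN^{-m_0}\quad(m_0<m\le N).$$

Differentiating the Legendre expansion of $g$ gives $|g^{(l)}(0)|\preceq XN^{-\varepsilon N}$ for $l\le(\tau+2\varepsilon)N$. With $f_M=1+\tilde u^0$, it follows that

$$\big|[r]_k-[f_M/Q]_k\big|\preceq XN^{-\varepsilon N},\qquad k\le(\tau+2\varepsilon)N.$$

The indices $k\le d$ yield $X\preceq1+XN^{-\varepsilon N}$, so $X\preceq1$. Since $[r]_k=0$ for $k>d$, we conclude that

$$|[f_M/Q]_k|\preceq N^{-\varepsilon N},\qquad d<k\le(\tau+2\varepsilon)N.\tag{4.5}$$

We have $[f_M]_0=1$ and $|[f_M]_l|\le Cb^l$ for all $l$. Along a further subsequence, all these coefficients converge. The limits define a function $f$, holomorphic for $|\xi|>b$, with $f(\infty)=1$.

The function $\xi\mapsto\mathbb E^P[\omega/(\xi-\omega)]$ decreases continuously from $\infty$ to $0$ on $(b,\infty)$. Since the zeros of $f$ are isolated, we can choose $\xi_0>b$ such that

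$$f(\xi_0)\ne0,\qquad\tau<(1-\tau)\,\mathbb E^P\frac{\omega}{\xi_0-\omega}<\tau+2\varepsilon.$$

With the frequencies held fixed, let $Z_M$ be a sum of $M$ independent geometric variables on $\{0,1,\dots\}$ with ratios $\omega_j/\xi_0$. Let $s_M^2\asymp M$ be its variance, and let $k$ be the integer part of its mean. Since $M/N\to1-\tau$, this $k$ eventually lies in the range of (4.5). Expanding $1/Q$ gives

$$[f_M/Q]_k=\frac{\xi_0^k}{Q(\xi_0)}\sum_{l\ge0}[f_M]_l\,\xi_0^{-l}\Pr(Z_M=k-l).$$

The summands of $Z_M$ have uniformly bounded third moments, and the characteristic function of $Z_M$ has modulus at most $e^{-cMt^2}$ on $[-\pi,\pi]$. Fourier inversion therefore shows that $s_M\Pr(Z_M=k-l)$ is uniformly bounded and tends to $(2\pi)^{-1/2}$ for each fixed $l$. By dominated convergence, the sum is asymptotic to $f(\xi_0)/(\sqrt{2\pi}\,s_M)$. Since $0<Q(\xi_0)\le1$, we obtain $|[f_M/Q]_k|\ge C^{-N}$. This contradicts (4.5). ∎

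THEOREM 4.3. *Suppose that Assumptions 1–2 hold with $\delta=0$, that $\liminf(N-M)/\sqrt M>c_*$, and that $N/M\to\lambda\in[1,\infty]$. Then the adjoint estimates of $S_O^{MN}$ satisfy the following almost surely.*

(i) *If $\lambda>2$, then $\max_{j\le M}\max_{t\in[0,1]}|p_j(t)-p^*(t,\omega_j)|\to0$.*

(ii) *If $\lambda<2$, then*

$$\lim_{M\to\infty}\frac{\log\max_{j\le M}\|p_j\|}{N\log N}=\frac2\lambda-1>0.$$

*Proof.* Let $T_j$ be the Taylor polynomial of $p_j^0$ of degree $N-1$. Then $\|p_j^0-T_j\|_\infty\preceq N^{-N}$, and $\langle v,T_j\rangle_N=\langle v,T_j\rangle$ for $v\in\mathcal P_N$. Evaluating $e_j$ at $p_j-T_j$ gives $\|p_j-T_j\|\preceq\mathcal E+N^{-N}$. Since $\|v\|_\infty\le(N+1)\|v\|$ on $\mathcal P_N$, Lemma 4.1 yields

$$\|p_j-p_j^0\|_\infty\preceq N^{N-2d}=N^{2M-N-2}.$$

Because $u\to u^*$ in $L^2$, the difference $p_j^0-p^*(\cdot,\omega_j)$ tends to zero uniformly in $t$ and $j$. This proves (i) and the upper bound in (ii). The lower bound follows from $\mathcal E\le3\max_j\|p_j\|+C$ and Lemma 4.2 with $\tau=1-1/\lambda$. ∎

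## 5. Collocation with a tolerance

We now determine the size of the tolerance that removes the coupling between $N$ and $M$. For $u\in\mathcal P_N$, let

$$\pi_u(\xi)=\xi^{N+1}(1+\tilde u(\xi)).$$

This is a monic polynomial of degree $N+1$.

LEMMA 5.1. *There are numbers $K_N(\omega)=(4N/e)^Ne^{o(N)}$, uniformly in $\omega\in(0,b]$, such that $u\in\mathcal P_N$ is $\delta$-collocating if and only if $|\pi_u(\omega_j)|\le\delta K_N(\omega_j)$ for all $j$.*

*Proof.* By the proof of Lemma 2.2, a polynomial $v\in\mathcal P_N$ is a possible defect for scenario $j$ exactly when $1+\tilde u(\omega_j)+\tilde v(\omega_j)=0$. The criterion therefore holds with

$$K_N(\omega)=\max\big\{|\omega^{N+1}\tilde v(\omega)|:v\in\mathcal P_N,\ \max_k|v(t_k)|\le1\big\}.$$

By (2.1), such a $v$ has Legendre coefficients of modulus at most one. Formula (2.2) then gives

$$K_N(\omega)\le(N+1)\sqrt{2N+1}\;e^b\,\frac{(2N)!}{N!}.$$

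For the lower bound, take $v=L_N/\sqrt{2N+1}$, which is bounded by one on $[0,1]$. By (2.2),

$$\frac{N!}{(2N)!}(i\omega)^{N+1}\tilde v(\omega)=\sum_{l=0}^N\frac{(-i\omega)^l}{l!}\prod_{q=0}^{l-1}\frac{N-q}{2N-q}\longrightarrow e^{-i\omega/2}$$

uniformly in $\omega\in(0,b]$. Stirling's formula completes the proof. ∎

THEOREM 5.2. *Suppose that Assumptions 1–2 hold. Then the following hold almost surely.*

(i) *If $\liminf N\delta^{1/N}>e(b-a)/16$, the approximation is convergent.*

(ii) *If $\limsup N\delta^{1/N}<e(b-a)/16$ and $N^2\log M=o(M)$, then both $S_O^{MN}$ and $S_C^{MN}$ are infeasible for all large $M$.*

*Proof.* Proof of (i): Let $M'=N-\lceil N^{2/3}\rceil$, and let $T$ be the monic Chebyshev polynomial of degree $M'$ for $[a,b]$. Its zeros are distinct points of $(a,b)$ with sum $M'(a+b)/2$.

Fix a polynomial $g$. Apply Proposition 3.3, with any fixed $\vartheta<\vartheta_*$, to these zeros in place of the sample, and then use (3.8). This is possible because $n\asymp\sqrt N$. We obtain $g_M\in\mathcal P_N$ that converge uniformly to $g$ and satisfy

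$$1+\tilde g_M=Q_Tr,\qquad Q_T(\xi)=\xi^{-M'}T(\xi),$$

where $r$ has degree at most $d'=N+1-M'=O(N^{2/3})$ in $1/\xi$.

Markov's inequality for polynomials gives $|g_M^{(l)}(0)|\le C(2N^2)^l$. Also $|[1/Q_T]_k|\le(Nb)^k$. All coefficients of $r$ are therefore at most $e^{O(d'\log N)}=e^{o(N)}$. Since $\pi_{g_M}=T\,\xi^{d'}r$,

$$\max_{[a,b]}|\pi_{g_M}|\le\big((b-a)/4\big)^Ne^{o(N)}.$$

By Lemma 5.1, $g_M$ is $\delta$-collocating for large $M$, and Lemma 2.4 applies.

Proof of (ii): By Chebyshev's theorem, $\max_{[a,b]}|\pi_u|\ge2((b-a)/4)^{N+1}$ for every $u\in\mathcal P_N$. Markov's inequality, Lemma 2.3(ii), and the hypothesis $N^2\log M=o(M)$ show that, for large $M$ and all $u\in\mathcal P_N$,

$$\max_{j\le M}|\pi_u(\omega_j)|\ge\tfrac12\max_{[a,b]}|\pi_u|\ge\big((b-a)/4\big)^{N+1}.$$

This eventually exceeds $\delta\max_jK_N(\omega_j)$. By Lemma 5.1, no control is $\delta$-collocating. ∎

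## 6. The oscillator with frequency in $[0,2\pi]$

In [14, section 7.1], $[a,b]=[0,2\pi]$. The controls lie either in the square $[-3,3]^2$ or in a large open square that stands in for the unconstrained problem. For these data the three thresholds are

$$N=M+c_*\sqrt M\quad\text{with }c_*=\sqrt{\pi/\alpha_*}\approx2.318,\qquad N=2M,\qquad\delta=\Big(\frac{e\pi}{8N}\Big)^N.$$

The infeasibility in Theorem 3.5(ii) applies to both squares, since both are bounded. It also applies to the Mayer form of the problem, because collocating an additional state for the running cost only adds constraints. Hence the hypotheses under which [14] proves consistency for Euler's method do not even ensure feasibility for exact LGL collocation.

The trajectories shown in [14] use $54$ nodes with $M=42$ and $M=52$. The corresponding values of $(N-M)/\sqrt M$ are about $1.70$ and $0.14$, both below $c_*$. Our theorems are asymptotic and make no assertion about these two instances. At $N=53$, however, $(e\pi/(8N))^N$ is about $10^{-90}$, far below the feasibility tolerance of a double-precision solver. Such computations are thus best viewed as solving the relaxed problem of section 5.
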